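\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newcommand{\He}{\operatorname{He}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Cp}{\mathbb C_+}

\title{On a Hidden Half Boundary Condition in an Elliptic Problem, with Applications to Mixtures of Exponentials in Gaussian Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stationary queue whose input is an integrated Ornstein--Uhlenbeck process plus Brownian noise. Its density solves an elliptic perturbation of a backward-forward parabolic problem. We show that the half boundary condition of the parabolic problem survives exactly, at every noise level, once a Gaussian smoothing is undone. We deduce that the queue length is a mixture of exponential distributions, and find the asymptotics of the weights. The queue length is also a mixture of exponentials when the input is Brownian noise plus an independent fractional Brownian motion of index $1/2<H<1$.
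\end{abstract}

\section{Introduction}

Let $a>0$ and $D>0$. We are concerned with the probability density $F(x,\xi)$ on the half-plane $x>0$ that satisfies
\begin{align}
DF_{xx}+(a-\xi)F_x+F_{\xi\xi}+(\xi F)_\xi&=0,\label{pde}\\
DF_x(0,\xi)+(a-\xi)F(0,\xi)&=0.\label{bc}
\end{align}
This is the heavy traffic limit of a queue fed by many on-off sources \cite{KT}. We always take $F$ to be the density of $(Q_0,\xi_0)$, where
\begin{equation}\label{model}
X_t=\int_0^t\xi_s\,ds+\sqrt{2D}\,W_t,\qquad Y_t=X_t-at,\qquad Q_t=Y_t-\inf_{s\le t}Y_s .
\end{equation}
Here $t\in\mathbb R$, $\xi$ is the stationary solution of $d\xi=-\xi\,dt+\sqrt2\,d\widetilde W$, and $W,\widetilde W$ are independent Brownian motions. We write $Q=Q_0$ for the queue length.

No closed form is known for $F$. Knessl and Tier \cite{KT} reduced the problem to finding an eigenvector of an infinite matrix. Dominici and Knessl gave formal expansions for $D\to0$ \cite{DK} and for $a\to\infty$ \cite{DK2}. Separating variables in \eqref{pde} leads one to expect that
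\begin{equation}\label{mix}
P(Q>x)=\sum_{n=0}^\infty p_ne^{-\delta_nx},\qquad
\delta_n=\frac{a+\sqrt{a^2+4(1+D)n}}{2(1+D)}.
\end{equation}
Our question is whether the unknown numbers $p_n$ are all positive, so that $Q$ is an exponential variable with a random rate. We have not found this question in the literature.

For $D=0$ the equation is backward-forward parabolic, and its boundary condition is imposed on the half-line $\xi>a$ only. Knessl and Morrison \cite{KM} solved that problem explicitly, and positivity can be read off from their infinite products (see \cite[(2.5)]{DK}). For $D>0$ there is no such formula, and \eqref{bc} is imposed on the whole line.

The reversibility of $\xi$ makes the exponents real, but it does not decide the signs. For example, modulate a fluid queue by the nearest-neighbor chain on $\{0,1,2\}$ with unit jump rates, and let the net input rates be $-2,1,\frac12$. The conditional distribution functions of the queue length satisfy
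\[
-2U_0'=U_1-U_0,\qquad U_1'=U_0-2U_1+U_2,\qquad \tfrac12U_2'=U_1-U_2,
\]
with $U_1(0)=U_2(0)=0<U_0(0)$. Then $(U_0+U_1+U_2)''(0)=U_0(0)/4$, so the density increases near zero and is not a mixture of exponentials.

We show that for \eqref{model} the answer is yes, for all $a,D>0$. Put
\[
\sigma=\sqrt{1+D},\qquad \rho=\sigma-\sqrt D=\frac1{\sigma+\sqrt D},\qquad b=\frac a\sigma,\qquad \kappa=\frac{\sigma}{\sqrt D},
\]
and let $\phi$ be the standard normal density. The reason for positivity is that the half boundary condition is still present. There is a function $g\ge0$ such that
\begin{equation}\label{half}
F(0,\xi)=\frac1{D\sqrt{1-\rho^2}}\int_{-\infty}^{b}\phi\Bigl(\frac{\xi-\rho\eta}{\sqrt{1-\rho^2}}\Bigr)g(\eta)\phi(\eta)\,d\eta ,
\end{equation}
and the cutoff $b$ keeps the eigenfunctions clear of their zeros. We prove this in Section 2, along with an asymptotic formula for $p_n$ (Theorem \ref{t1}). In Section 3 we keep the noise $D>0$ and replace $\int\xi$ by a fractional Brownian motion with $1/2<H<1$, which models sources with long memory. The queue length is again a mixture of exponentials (Theorem \ref{t2}).

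The closest results that we know of are for L\'evy input with completely monotone jumps \cite{Ro,Kw}. They rest on the Wiener--Hopf factorization of the supremum, which requires independent increments. For Gaussian input with dependent increments, the published work deals mainly with tail asymptotics and bounds \cite{Di,DL,BDM}. We combine Bene\v s's formula \cite{Be} with linear filtering and prediction \cite{KB,GN,IA}. Integration along a curve on which an exponent is real, which we use in Section 3.3, also appears in \cite{Kw}.

\section{Analysis at the Emptying Times}

\subsection{Averages over Emptying Times}

This subsection applies to both inputs. The process $Q_t$ is stationary, and it has finite mean by Borell's inequality on dyadic time intervals. Also $Q>0$ almost surely, since the Brownian term dominates $Y_t$ as $t\to0$. The continuous nondecreasing process $L_t=Q_t-Y_t$ grows only when the queue is empty, and $E(L_1-L_0)=a$. For a process $Z$ that is jointly stationary with the input, set
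\[
E^\circ Z=\frac1a\,E\int_0^1Z_s\,dL_s .
\]
For $dL$-almost every $s$ we have
\begin{equation}\label{past}
Y_{s-u}-Y_s\ge0\qquad\text{for all }u\ge0 .
\end{equation}
Let $\mathcal F_s$ be generated by the increments of $Y$ before time $s$. If $Z,Z'$ are bounded and continuous, then
\begin{equation}\label{proj}
E[Z_s\mid\mathcal F_s]=Z_s'\ \text{ for every }s\quad\Longrightarrow\quad E^\circ Z=E^\circ Z'.
\end{equation}
To see this, use Riemann--Stieltjes sums evaluated at right endpoints.

Let $\varphi\in C_c(0,\infty)$ be nonnegative. Since $Y_s=-L_s$ on the support of $dL$,
\[
\int_{-\infty}^r\varphi(Y_r-Y_s)\,dL_s=\int_0^{Q_r}\varphi(x)\,dx .
\]
We integrate over $r\in[0,1]$, take expectations, and shift each unit interval of $s$ to $[0,1]$. This gives a form of Bene\v s's formula:
\begin{equation}\label{benes}
\int_0^\infty\varphi(x)P(Q>x)\,dx=a\int_0^\infty E^\circ\varphi(Y_{s+t}-Y_s)\,dt .
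\end{equation}

\subsection{Half Boundary Condition}

We now take the input \eqref{model} and define
\begin{equation}\label{eta}
\eta_t=\frac1{\sqrt D}\int_{-\infty}^te^{-\kappa(t-s)}dX_s
=b-\frac\kappa{\sqrt D}\int_0^\infty e^{-\kappa u}(Y_{t-u}-Y_t)\,du .
\end{equation}
Then $\rho\eta$ is the stationary Kalman--Bucy estimate of $\xi$. Indeed, $\epsilon=\xi-\rho\eta$ satisfies $d\epsilon=-\kappa\epsilon\,dt+\sqrt2\,d\widetilde W-\sqrt2\rho\,dW$. Hence $E\epsilon_t\xi_t=2/(\kappa+1)=2\rho\sqrt D=1-\rho^2$, and for $s<t$
\[
E[\epsilon_t\,dX_s]=e^{-\kappa(t-s)}\bigl(E\epsilon_s\xi_s-2\rho\sqrt D\bigr)ds=0 .
\]
So given $\mathcal F_t$, the variable $\xi_t$ is normal with mean $\rho\eta_t$ and variance $1-\rho^2$. It follows that $E\eta_t\eta_0=e^{-|t|}$, so $\eta$ has the same law as $\xi$. Differentiating \eqref{eta} gives
\begin{equation}\label{onenoise}
Y_t=\sigma\int_0^t(\eta_s-b)\,ds+\sqrt D\,(\eta_t-\eta_0).
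\end{equation}
By \eqref{past} and \eqref{eta}, we have $\eta\le b$ at the emptying times. This is the half boundary condition.

We also need the size of the law of $\eta$ at these times. Let $q(x,\eta)=P(Q\le x\mid\eta_0=\eta)$, and put $v_u=b-\eta_{-u}$ and $Z_u=x+Y_{-u}$. Then $q$ is the probability that $Z$ never becomes negative. By \eqref{onenoise} and the reversibility of $\eta$, the pair $(Z,v)$ is Markov, $q$ is nonincreasing in $\eta$, and
\[
dZ=(v/\rho-b\sqrt D)\,du+\sqrt{2D}\,dW',\qquad
\frac{dy}{du}=\kappa(y-Z),\quad y=Z+\sqrt D\,v,
\]
where $W'$ is a Brownian motion.

For an upper bound, let $v_0\ge0$ and $h=1/(1+v_0)$. While $Z\ge0$ we have $\sqrt Dv_u\le y_u\le y_0e^{\kappa u}$. So up to time $h$ the drift of $Z$ is at most $c_+=e^{\kappa h}(v_0+x/\sqrt D)/\rho$. Comparison with a Brownian motion of constant drift gives
\[
q(x,\eta)\le c_+x/D+x/\sqrt{\pi Dh}.
\]
For a lower bound, let $v_0$ be large and $x<r=\sqrt{v_0}$. While $Z\le r$, the variable $y$ increases and $v_u\ge v_0-r/\sqrt D>b$. The drift is then at least $c_-=(v_0-r/\sqrt D)/\rho-b\sqrt D>0$. Stopping when $Z$ leaves $(0,r)$, we get
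\[
q(x,\eta)\ge(1-e^{-c_-x/D})\,q(r,0),\qquad\text{and }q(r,0)\to1\text{ as }r\to\infty .
\]

For $f\in C_c^\infty$, apply It\^o's formula to $e^{-\lambda Q_t}f(\eta_t)$, take expectations and divide by $\lambda$. Since $Q>0$ almost surely, the lower order terms vanish as $\lambda\to\infty$, and
\[
aE^\circ f(\eta)=\lim_{\lambda\to\infty}D\lambda E[e^{-\lambda Q}f(\eta_0)]
=\lim_{\lambda\to\infty}D\lambda^2\iint e^{-\lambda x}q(x,\eta)f(\eta)\phi(\eta)\,dx\,d\eta .
\]
The two bounds on $q$ and Fatou's lemma now show that $aE^\circ f(\eta)=\int fg\phi$, where $g$ can be chosen so that
\begin{equation}\label{g}
\begin{gathered}
g(\eta)=0\ \ (\eta>b),\qquad \int g\phi=a,\qquad 0\le g(\eta)\le C(1+|\eta|),\\
g(\eta)\sim|\eta|/\rho\quad(\eta\to-\infty).
\end{gathered}
\end{equation}
Write $\langle f_1,f_2\rangle=\int f_1f_2\phi$. By \eqref{proj},
\begin{equation}\label{G}
aE^\circ f(\xi)=\langle G,f\rangle,\qquad G(\xi)=E[g(\eta_0)\mid\xi_0=\xi]\in L^2(\phi).
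\end{equation}

\subsection{Eigenfunction Expansion}

On $L^2(\phi)$ consider
\[
\mathcal A_\delta=\partial_\xi^2-\xi\partial_\xi+\delta(\xi-a)+D\delta^2 .
\]
Multiplication by $\xi$ has relative bound zero with respect to $\mathcal A_0$. So these operators form a holomorphic family with compact resolvents and common core $C_c^\infty$. For real $\delta$ they are self-adjoint. Their eigenvalues are $\sigma^2\delta^2-a\delta-n$, $n\ge0$, with orthonormal eigenfunctions
\[
e_{n,\delta}(\xi)=e^{\delta\xi-\delta^2}\He_n(2\delta-\xi)/\sqrt{n!}.
\]
Here $\He_n$ is the monic Hermite polynomial for the weight $\phi$.

For $\Im\delta>0$ we have
\[
\Im\langle\delta^{-1}\mathcal A_\delta f,\bar f\rangle=\Im\delta\,\bigl(|\delta|^{-2}\|f'\|^2+D\|f\|^2\bigr).
\]
Thus $R(\delta)=-\delta\mathcal A_\delta^{-1}$ exists, has nonnegative imaginary part, and has norm at most $1/(D\Im\delta)$. For real $f$, the function $\langle R(\delta)f,f\rangle$ is therefore the Cauchy transform of a finite positive measure. It is meromorphic and real on the real axis, so this measure is carried by its poles. They lie at the nonzero roots $\lambda$ of $\sigma^2\lambda^2-a\lambda=n$. Computing the residues and polarizing, we obtain
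\begin{equation}\label{pf}
\langle G,R(\delta)f\rangle=\sum_{(n,\lambda)}\frac{\lambda}{2\sigma^2\lambda-a}\,
\frac{\langle G,e_{n,\lambda}\rangle\langle e_{n,\lambda},f\rangle}{\lambda-\delta},
\end{equation}
where the residues are absolutely summable.

For $\Re\delta\le0$, It\^o's formula and \eqref{G} give
\begin{equation}\label{ito}
E[e^{\delta Q}(\mathcal A_\delta f)(\xi_0)]=-\delta\langle G,f\rangle ,
\end{equation}
first on the core and then on the whole domain. Hence \eqref{pf} equals $E[e^{\delta Q}f(\xi_0)]$ for nonreal $\delta$ with $\Re\delta\le0$. This expectation is analytic for $\Re\delta<0$, so the negative roots contribute nothing. The positive roots are the $\delta_n$. With $e_n=e_{n,\delta_n}$, Laplace inversion gives
\begin{equation}\label{series}
F(x,\xi)=\phi(\xi)\sum_{n=0}^\infty c_ne_n(\xi)e^{-\delta_nx},\qquad
c_n=\frac{\delta_n\langle G,e_n\rangle}{2\sigma^2\delta_n-a},
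\end{equation}
for the moment after integration against any $f\in L^2(\phi)$. Taking $f=1$ gives \eqref{mix}, with
\begin{equation}\label{pn}
p_n=\frac{\langle G,e_n\rangle\langle1,e_n\rangle}{2\sigma^2\delta_n-a}.
\end{equation}

\subsection{Signs and Decay of the Coefficients}

The zeros of $\He_n$ lie in $(-2\sqrt n,2\sqrt n)$. For fixed $\xi$ we have $2\delta_n-\xi\sim2\sqrt n/\sigma$, which is among them, so no sign is visible in the variable $\xi$. We pass to $\eta$. The generating function of $\He_n$ and the identity $1+\rho^2=2\sigma\rho$ give
\[
\hat e_n(\eta):=E[e_n(\xi_0)\mid\eta_0=\eta]=\frac{\rho^n}{\sqrt{n!}}\,e^{\rho\delta_n\eta-\sigma\rho\delta_n^2}\He_n(2\sigma\delta_n-\eta).
\]
For $\eta\le b$,
\[
2\sigma\delta_n-\eta\ge2\sigma\delta_n-b=\sqrt{b^2+4n}>2\sqrt n .
\]
So $\hat e_n>0$ on the support of $g$, and $\langle G,e_n\rangle=\langle g,\hat e_n\rangle>0$.

Next put
\[
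\Pi_n=\frac{\delta_n^{2n}e^{-\delta_n^2}}{n!},\qquad m_n(d\eta)=\Pi_n^{-1/2}\hat e_n(\eta)\phi(\eta)\,d\eta .
\]
Using $\int e^{c\eta}\He_n(y-\eta)\phi(\eta)\,d\eta=e^{c^2/2}(y-c)^n$ and $2\sigma-\rho=1/\rho$, we find
\begin{equation}\label{mgf}
\int e^{t\eta}m_n(d\eta)=e^{\rho\delta_nt+t^2/2}(1-\rho t/\delta_n)^n .
\end{equation}
At $t=0$ this says that $\langle1,e_n\rangle=\sqrt{\Pi_n}$. Hence $p_n>0$.

By \eqref{mgf}, the signed measure $m_n$ has mass $1$, mean $\bar\eta_n=-\rho(D\delta_n-a)$, and variance $1-n\rho^2/\delta_n^2\le1$. Stirling's formula gives $n^{-1}\log\Pi_n\to D/\sigma^2-\log\sigma^2$. Cram\'er's inequality $|\He_n(y)|\le C\sqrt{n!}\,e^{y^2/4}$ gives
\[
|\hat e_n(\eta)|\phi(\eta)\le C\rho^n\exp\bigl(\sigma\sqrt D\,\delta_n^2-\sqrt D\,\delta_n\eta-\eta^2/4\bigr).
\]
With $\varepsilon=\sqrt D/\sigma$ we have $\rho\sigma=1/(1+\varepsilon)$, and therefore
\[
\limsup_{n\to\infty}\frac1n\log\int_b^\infty(1+\eta^2)\,|m_n|(d\eta)\le\varepsilon-\frac{\varepsilon^2}2-\log(1+\varepsilon)<0 .
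\]
The restriction of $m_n$ to $(-\infty,b]$ is thus a positive measure with mass tending to $1$ and bounded second moment about $\bar\eta_n$. Since $\bar\eta_n\to-\infty$, \eqref{g} yields $\int g\,dm_n\sim|\bar\eta_n|/\rho\sim D\delta_n$. That is,
\[
\langle G,e_n\rangle\sim D\delta_n\sqrt{\Pi_n}.
\]

In particular $c_n$ decays geometrically. Cram\'er's inequality also gives $|e_n(\xi)|\le Ce^{\xi^2/4}$, so \eqref{series} converges uniformly on $x\ge0$. Finally, divide \eqref{ito} by $\delta$ and let $\delta\to-\infty$. This gives $DF(0,\xi)=G(\xi)\phi(\xi)$, which is \eqref{half}. We have proved the following.

\begin{theorem}\label{t1}
Let $a>0$ and $D>0$, and let the input be \eqref{model}.
\begin{enumerate}
\item[(i)] The boundary density has the form \eqref{half}, with $g$ satisfying \eqref{g}.
\item[(ii)] The series \eqref{series} converges absolutely and uniformly for $x\ge0$, $\xi\in\mathbb R$, and every $c_n$ is positive. Formula \eqref{mix} holds with $p_n>0$ for all $n$ and $\sum p_n=1$.
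\item[(iii)] As $n\to\infty$,
\[
p_n\sim\frac{D}{2(1+D)}\,\frac{\delta_n^{2n}e^{-\delta_n^2}}{n!},\qquad
-\frac1n\log p_n\to\log(1+D)-\frac D{1+D}.
\]
\end{enumerate}
\end{theorem}

The last limit is $D^2/2+O(D^3)$ for small $D$. This agrees with the scale $n=O(D^{-2})$ reported in \cite{KT,DK}.

\section{Sources with Long Memory}

In this section $X=B_H+\sqrt{2D}\,W$, where $D>0$ and $B_H$ is an independent fractional Brownian motion with $\alpha=H-\frac12\in(0,\frac12)$. We define $Y$ and $Q$ as before. After rescaling time and space by constants that depend only on $D$ and $H$, we may assume that $dX$ has spectral density $1+|\omega|^{-2\alpha}$, where white noise has density $1$. Constants $c,C>0$ depend only on $H$ unless stated otherwise.

There are no Hermite polynomials here. We use \eqref{benes} instead, and show that each past satisfying \eqref{past} contributes a mixture of exponentials.

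We need some standard facts from \cite[Chapters 6--7]{SSV}. A nonnegative function on $(0,\infty)$ is a complete Bernstein function if and only if it extends analytically to the upper half-plane $\Cp$ with nonnegative imaginary part. It is a Stieltjes function if and only if it extends with nonpositive imaginary part. Complete Bernstein functions $M$ form a convex cone that is closed under pointwise limits. For them, $M(z)/z$ is Stieltjes, $0\le\arg M(z)\le\arg z$ on $\Cp$, and $M(z)=O(1+|z|)$ in every sector $|\arg z|\le\pi-\varepsilon$. A Stieltjes function that vanishes at infinity is the Laplace transform of a completely monotone function.

\subsection{Prediction}

Let
\[
\theta(x)=\arg(1+e^{i\pi\alpha}x^{-2\alpha})\in(0,\pi\alpha),\qquad
k(s)=\exp\Bigl(\frac1\pi\int_0^\infty\frac{\theta(x)}{x+s}\,dx\Bigr).
\]
Cauchy's formula for $\log(1+z^{-\alpha})$ shows that $k(s)k(-s)=1+(-s^2)^{-\alpha}$ for nonreal $s$. So $k$ is the outer factor of the spectral density. It continues to $|\arg s|<2\pi$ by
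\begin{equation}\label{fe}
k(e^{\mp i\pi}s)=(1+e^{\pm i\pi\alpha}s^{-2\alpha})/k(s),\qquad|\arg s|<\pi .
\end{equation}
Uniformly in closed subsectors, $k(s)\sim s^{-\alpha}$ at $0$ and $k(s)=1+O(|s|^{-2\alpha})$ at $\infty$.

On $\Cp$ we have $-\alpha\arg s\le\arg k(s)\le0$. Hence $k(s)$, $1/(sk(s))$ and $s^{-2\alpha}/k(s)$ are Stieltjes functions. Let $K$, $\bar\nu$ and $N$ have the Laplace transforms
\[
\frac{k(s)}s,\qquad\frac1{sk(s)},\qquad\frac{s^{-2\alpha}}{sk(s)} .
\]
Then $K$ and $N$ are increasing and concave, with $K(0)=1$ and $N(0)=0$. The function $\nu=-\bar\nu'$ is a completely monotone probability density, and $K'=\nu+K'*\nu$. Put $\ell=-\nu'$.

We invert these transforms on a fixed Hankel contour with rays $\arg y=\pm2\pi/3$. For example,
\[
K(t)=\frac1{2\pi i}\int e^yk(y/t)\,\frac{dy}y .
\]
This continues $K$ to $|\arg t|\le5\pi/4$, with $K(t)=1+O(|t|^{2\alpha})$ at $0$ and $K(t)\sim t^\alpha/\Gamma(1+\alpha)$ at $\infty$. Cauchy's estimates give the corresponding bounds on $K'$. In the same way, using monotonicity for the derivatives,
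\begin{gather*}
N(u)\sim cu^{2\alpha},\quad\nu(u)=O(u^{2\alpha-1})\qquad(u\to0),\\
\nu(u)=O(u^{-1-\alpha}),\quad\ell(u)=O(u^{-2-\alpha})\qquad(u\to\infty).
\end{gather*}
Inserting \eqref{fe} in the contour integral gives the identity on which this section rests:
\begin{equation}\label{Kminus}
K_-(\tau):=K(e^{i\pi}\tau)=\bar\nu(\tau)+e^{i\pi\alpha}N(\tau),\qquad\tau>0 .
\end{equation}

Now set $Z_t=Y_t-\int_0^\infty\nu(u)(Y_{t-u}-Y_{-u})\,du$. The drift cancels and the transfer function is $1/k(i\omega)$, so $Z$ is a standard Brownian motion. For $t,r>0$,
\[
EZ_tX_{-r}=\frac1{2\pi}\int\frac{(e^{i\omega t}-1)(e^{i\omega r}-1)}{\omega^2}\,k(-i\omega)\,d\omega=0,
\]
as we see by closing the contour upward. So $(Z_t)_{t\ge0}$ is independent of $\mathcal F_0$. For $t\ge0$ the definition of $Z$ is the renewal equation
\[
Y_t-\int_0^t\nu(u)Y_{t-u}\,du=Z_t-\int_0^\infty\bigl(\nu(u)-\nu(t+u)\bigr)Y_{-u}\,du ,
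\]
which is solved by convolving with $dK$. Thus, given $\mathcal F_s$, the increment $Y_{s+t}-Y_s$ is normal with mean $-\mu(t)$ and variance $V(t)$, where
\begin{equation}\label{pred}
\mu(t)=\int_0^\infty\mu_u(t)(Y_{s-u}-Y_s)\,du,\qquad V(t)=\int_0^tK^2,
\end{equation}
and
\begin{align}
\mu_u(t)&=\int_0^tK(t-r)\ell(r+u)\,dr\label{mu1}\\
&=K(t)\nu(u)-K'(t+u)+\int_0^uK'(t+r)\nu(u-r)\,dr .\label{mu2}
\end{align}
The second form follows from the first by parts and the equation $K'=\nu+K'*\nu$ at $t+u$. We have $0\le\mu_u(t)\le K(t)\min(\nu(u),t\ell(u))$, so $\mu(t)$ is finite and continuous in $s$.

Let $f_t$ be the normal density with mean $-\mu(t)$ and variance $V(t)$. By \eqref{proj} and \eqref{benes}, for almost every $x>0$,
\begin{equation}\label{occ}
P(Q>x)=aE^\circ U(x),\qquad U(x)=\int_0^\infty f_t(x)\,dt .
\end{equation}

\subsection{Complex Time}

By \eqref{Kminus}, $\arg K_-(\tau)$ is increasing, lies in $(0,\pi\alpha)$, and is at least $c\min(1,\tau^{2\alpha})$. The Phragm\'en--Lindel\"of principle gives $\Im K>0$ on $\Cp$, so $\arg K$ is the Poisson integral of its boundary values. The harmonic measure of $(-\infty,-|t|)$ seen from $t$ is $\arg t/2\pi$. Hence, on $\overline{\Cp}$,
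\begin{equation}\label{argK}
c\min(1,|t|^{2\alpha})\arg t\le\arg K(t)\le\alpha\arg t,\qquad\Re K(t)\ge c(1+|t|^\alpha).
\end{equation}
The last bound holds because $K$ has no zeros and behaves like a multiple of $t^\alpha$ at infinity.

Let $I(t)=\int_0^tK$. By \eqref{argK},
\[
|I(t)-I(t')|\ge c|t-t'|,\qquad\arg t\le\arg I(t)\le(1+\alpha)\arg t .
\]
The map $I$ sends the positive axis onto itself and the negative axis into the open lower half-plane. Its image therefore contains $\overline{\Cp}$, and it has an inverse $T:\overline{\Cp}\to\overline{\Cp}$.

We claim that for every $u>0$,
\begin{equation}\label{argmu}
0\le\arg\mu_u(t)\le\arg I(t),\qquad t\in\Cp .
\end{equation}
Formula \eqref{mu2} continues $\mu_u$ to $\Cp$, and \eqref{mu1} remains valid for $\Re t>-u$. The function $J(t)=(t+u)\mu_u(t)/t$ is continuous on $\overline{\Cp}$. At $t=-u$ this holds because the bounds on $K'$ and $\nu$ make \eqref{mu2} of order $|t+u|^{2\alpha-1}$. Also $J=O(|t|^\alpha)$ at infinity, and $J>0$ on the positive axis. For $0<\tau<u$, \eqref{mu1} gives
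\begin{equation}\label{J1}
J(-\tau)=\frac{u-\tau}\tau\int_0^\tau K_-(r)\,\ell(u-\tau+r)\,dr ,
\end{equation}
which has positive imaginary part. For $\tau>u$, \eqref{mu2} and \eqref{Kminus} give
\[
\frac{\Im\mu_u(-\tau)}{\sin\pi\alpha}=N(\tau)\nu(u)+N'(\tau-u)-\int_0^uN'(\tau-r)\nu(u-r)\,dr>0,
\]
since $N'$ decreases and $\int\nu=1$. By Phragm\'en--Lindel\"of, $\Im J>0$ on $\Cp$. We may thus take $\arg\mu_u=\arg J+\arg t-\arg(t+u)$, which is nonnegative.

For the upper bound, consider the bounded harmonic function
\[
\arg\mu_u-\arg I=\arg J-\arg(t+u)-\arg\bigl(I(t)/t\bigr).
\]
It vanishes on the positive axis. It is nonpositive on $(-\infty,-u)$, where $\arg(t+u)=\pi$. At $t=-\tau\in(-u,0)$ it equals $\arg\int_0^\tau K_-\ell_*-\arg\int_0^\tau K_-$ by \eqref{J1}, where $\ell_*(r)=\ell(u-\tau+r)$. This is nonpositive too, because $\ell_*$ decreases and $\arg K_-$ increases:
\[
\Im\Bigl(\int K_-\ell_*\;\overline{\int K_-}\,\Bigr)=\frac12\iint\bigl(\ell_*(r)-\ell_*(r')\bigr)\Im\bigl(K_-(r)\overline{K_-(r')}\bigr)\,dr\,dr'\le0 .
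\]
The maximum principle proves \eqref{argmu}.

By \eqref{argmu}, each $\mu_u\circ T$ is a complete Bernstein function. At an emptying time the weights in \eqref{pred} are nonnegative, by \eqref{past}. Hence $M=\mu\circ T$ is a complete Bernstein function as well. This is the only property of the past that we use from now on.

The function $\mathcal V(z)=V(T(z))=\int_0^zK(T(z'))\,dz'$ is continuous on $\overline{\Cp}$ and satisfies
\begin{equation}\label{V}
\Im\mathcal V\le0\ \text{ on }(-\infty,0],\qquad\mathcal V(z)\sim cz^\beta\ \ (z\to\infty),\qquad\beta=\frac{1+2\alpha}{1+\alpha}\in(1,\tfrac43).
\end{equation}

\subsection{Inversion}

For $\delta\ne0$ with $\chi=\arg\delta\in[0,\pi/2]$, define
\[
\psi(z)=\tfrac12\delta^2\mathcal V(z)-\delta M(z),\qquad
\Phi(\delta)=\int_0^{\infty e^{i(\pi/2-\chi)}}e^{\psi(z)}T'(z)\,dz .
\]
On this ray $\arg(\delta^2z^\beta)\in[\beta\pi/2,\pi]$. By \eqref{V} the ray can be held fixed when $\delta$ varies slightly. So $\Phi$ is analytic in the open quadrant and continuous up to its sides. For imaginary $\delta$ it equals $\int_0^\infty e^{\delta^2V/2-\delta\mu}dt$.

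We first bound $\Phi$. On the ray, $\Re(\delta M)\ge0$. Let $s$ be arc length along the curve $t=T(z)$. Since $dt=dz/K$ and $0\le\arg K<\pi/4$ there, we have $|t|\ge cs$. Moreover $\chi+\arg K\le\pi/2$ and $\arg t\ge(\pi/2-\chi)/(1+\alpha)$. By \eqref{argK},
\[
\frac d{ds}\Re(\delta^2V)=-|\delta|^2|K|^2\sin(\chi+\arg K)\le-c|\delta|^2s^{2\alpha}.
\]
Therefore, uniformly in the past,
\begin{equation}\label{bound}
|\Phi(\delta)|\le C|\delta|^{-1/H}.
\end{equation}

Since $\mu\ge0$, we have $-f_t'(x)\ge0$ for $x>0$. For $\lambda>0$, Fourier inversion gives
\[
-\int_0^\infty\!\!\int_0^\infty e^{-\lambda x}f_t'(x)\,dt\,dx
=\frac1\pi\Im\int_0^{i\infty}\frac{\delta\,\Phi(\delta)}{\delta+\lambda}\,d\delta
=\frac1\pi\int_0^\infty\frac{\delta\,\Im\Phi(\delta)}{\delta+\lambda}\,d\delta .
\]
The first equality uses Fubini's theorem and $V(t)\ge ct^{2H}$. The second is a rotation of the contour, justified by \eqref{bound} and $1<1/H<2$. We invert the Laplace transform in $\lambda$ and integrate from $x$ to $\infty$. Provided $\Im\Phi\ge0$ on the positive axis, this gives
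\begin{equation}\label{U}
U(x)=\frac1\pi\int_0^\infty e^{-\delta x}\,\Im\Phi(\delta)\,d\delta .
\end{equation}

It remains to find the sign. Fix $\delta>0$ and let $\Omega=\{z\in\Cp:\Im\psi(z)>0\}$. The function $\psi$ is real on the positive axis, and $\Im\psi\le\frac12\delta^2\Im\mathcal V$ on $\Cp$. By \eqref{V}, the upper limit of $\Im\psi$ at every real point is at most $0$. Also, for some $\varepsilon_0>0$, all large points of $\Omega$ have $\arg z\le\pi-\varepsilon_0$. In that sector $\psi(z)\sim Az^\beta$ with $A=A(\delta)>0$. It follows that $\psi:\Omega\to\Cp$ is proper, so it takes every value equally often.

For large $r$, every solution of $\psi(z)=ir$ is large, and so is asymptotic to $(ir/A)^{1/\beta}$. Rouch\'e's theorem shows that there is exactly one. Thus $\psi$ has an analytic inverse $\zeta:\Cp\to\Omega$. Rouch\'e's theorem also gives $\zeta(y)\sim(y/A)^{1/\beta}$ as $y\to\infty$ with $\pi/2\le\arg y<\pi$.

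Choose $z_1>0$ with $\psi'(z_1)>0$. Put $y_1=\psi(z_1)$ and $z_\varepsilon=\zeta(y_1+i\varepsilon)$, so that $z_\varepsilon\to z_1$ as $\varepsilon\downarrow0$. We deform the path in $\Phi$ so that it runs from $0$ to $z_\varepsilon$ and then along $\zeta(y+i\varepsilon)$, $y<y_1$. This is allowed because $\Re z^\beta<0$ for $\pi/2\le\arg z\le\pi$. Integrating the second piece by parts,
\[
\Phi(\delta)=\int_0^{z_\varepsilon}e^\psi\,dT-e^{y_1+i\varepsilon}T(z_\varepsilon)+e^{i\varepsilon}\int_{-\infty}^{y_1}e^y\,T(\zeta(y+i\varepsilon))\,dy .
\]
The first two terms have real limits. Multiplying by $e^{-i\varepsilon}$, we obtain
\[
\Im\Phi(\delta)=\lim_{\varepsilon\downarrow0}\int_{-\infty}^{y_1}e^y\,\Im T(\zeta(y+i\varepsilon))\,dy .
\]
The integrand is nonnegative, and $\Im T(\zeta(y+i\varepsilon))\to\infty$ as $y\to-\infty$, uniformly in $0<\varepsilon\le1$. Hence $\Im\Phi(\delta)>0$.

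We now insert \eqref{U} in \eqref{occ} and put $p(\delta)=(a/\pi)E^\circ\Im\Phi(\delta)$. The resulting identity holds for every $x\ge0$ by right continuity, and $\int p=P(Q>0)=1$. Undoing the rescaling gives our second result.

\begin{theorem}\label{t2}
Let $a>0$, $D>0$ and $1/2<H<1$, and let the input be $B_H+\sqrt{2D}\,W$ with $B_H$ and $W$ independent. There is a probability density $p$ on $(0,\infty)$ such that
\[
P(Q>x)=\int_0^\infty e^{-\delta x}p(\delta)\,d\delta\quad(x\ge0),\qquad0<p(\delta)\le C(D,H)\,a\,\delta^{-1/H}.
\]
\end{theorem}

\section{Conclusion}

For both inputs and every $D>0$, the stationary queue length is a mixture of exponentials. Its density is therefore analytic, strictly decreasing and log-convex on $(0,\infty)$, and its hazard rate decreases. By Steutel's theorem \cite{St}, its law is infinitely divisible. For problem \eqref{pde}--\eqref{bc}, each truncation of the spectral series is a lower bound, with an error controlled by the terms retained:
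\[
0<P(Q>x)-\sum_{n<m}p_ne^{-\delta_nx}\le\Bigl(1-\sum_{n<m}p_n\Bigr)e^{-\delta_mx},\qquad x\ge0 .
\]

We have not found $g$ or the $p_n$ in closed form. Nor does our argument cover several classes of Ornstein--Uhlenbeck sources with different time constants. It would be interesting to know whether the queue length is a mixture of exponentials for every Gaussian input whose rate has a completely monotone covariance tending to zero.

\end{document}
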